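# A short proof of the three-point Laplace error bound for Gaussian process regression under localization uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we give an elementary proof that the three-point predictive mean estimator of Jadaliha, Xu, Choi, Johnson and Li has error $O(n^{-3/2})$ when a fixed number of sensors take $n$ measurements. We assume Laplace regularity of the posterior, and that the predictor is $O(\sqrt n)$ everywhere and bounded, together with three derivatives, near the mode. The conditions on the predictor are shown to follow from Laplace regularity in the original model (squared exponential covariance and Gaussian prior) whenever the averaged observations stay bounded, which happens almost surely. The proof uses one affine vector field and one integration by parts. It neither expands the posterior density nor evaluates a Gaussian moment. It also closes a gap in the original argument, whose estimates give only $O(n^{-5/4})$.**

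## I. Introduction

Sensor networks often have to predict a physical field from measurements taken at inexactly known positions. The Bayesian prediction then averages the Gaussian process predictor over the posterior distribution of those positions, and this average has no closed form. Jadaliha et al. [1] approximated it by a central difference of two fully exponential Laplace approximations, which avoids third derivatives. Their main result [1, Theorem 5] states that, under regularity conditions, the error after $n$ measurements is $O(n^{-3/2})$.

Fully exponential approximations were introduced in [2], applied to moment generating functions in [3], and extended to asymptotic modes in [4]. The proof in [1] takes an $O(n^{-2})$ error bound from [4] and divides it by the step size $\zeta$, obtaining $O(n^{-2}\zeta^{-1}+\zeta^2)$. At the chosen step $\zeta=n^{-3/4}$, this is only $O(n^{-5/4})$. The stated rate can be recovered by comparing the estimator with the second-order expansion of a posterior mean [3], [5], [6], but the work then lies in proving that expansion. Recent treatments of posterior expansions, aimed at growing dimension, use a skew correction of a Gaussian density [7] or polynomial changes of variables [8].

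Our tool is the fact that a divergence integrates to zero, known in statistics as Stein's identity [9]. It was used for posterior expansions in [10], and the analogous integration by parts is standard for oscillatory integrals [11, Section 7.7]. The ideas closest to ours are the zero-variance control variates of [12], [13], which apply the identity to polynomial vector fields, and the derivation of formal Laplace series from it in [14].

The contribution of this paper is a choice of affine vector field whose divergence is visibly the $1/n$ term of both the posterior mean and the estimator. That these two terms agree is due to [3]. Here the agreement and the error bound follow together from Taylor's theorem and one integration by parts, without any result from the works above.

Section II recalls the model and the regularity conditions, and Section III defines the estimator. The proof is in Section IV, and Section V compares it with earlier arguments. Appendix A verifies, in the model of [1], the conditions on the predictor that are left implicit there.

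We write $\|\cdot\|$ for the Euclidean norm, $|A|$ for the determinant of a matrix $A$, and $B_\delta$ for the open ball of radius $\delta$ about the posterior mode. Functions and modes may depend on $n$. Constants, including those in $O(\cdot)$, do not, and all estimates are for sufficiently large $n$. The relation $\alpha\asymp\beta$ means that $\alpha=O(\beta)$ and $\beta=O(\alpha)$.

## II. Preliminaries

### A. Gaussian Process Regression

Let $y$ be a zero-mean Gaussian process on $\mathbb R^d$ with covariance function $\mathcal K$. The one used in [1], up to a rescaling of coordinates, is

$$\mathcal K(p,p')=\sigma^2\exp\left(-\frac{\|p-p'\|^2}{2\sigma_x^2}\right).\tag{1}$$

A fixed number $q$ of sensors have positions $x=(x^{(1)},\dots,x^{(q)})\in\mathcal X\subset\mathbb R^m$, where $m=dq$. Sensor $j$ measures both $y(x^{(j)})$ and $x^{(j)}$ a total of $n_j\ge1$ times, and $n=\sum_j n_j$. The errors are independent centered Gaussians with variance $\sigma_w^2>0$ and covariance $\Sigma_v\succ0$, respectively.

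Let $z_j$ and $\bar x^{(j)}$ be the averaged field and position measurements of sensor $j$, and put $\Lambda=\sigma_w^2\operatorname{diag}(1/n_j)$. By the strong law of large numbers, $z=O(1)$ almost surely. Given $x$ and the data, the value $y_\star$ at a target point $p_\star$ has mean and variance

$$\mu_\star(x)=k^T(K+\Lambda)^{-1}z,\qquad \sigma_\star^2(x)=\mathcal K(p_\star,p_\star)-k^T(K+\Lambda)^{-1}k,\tag{2}$$

where $K_{ij}=\mathcal K(x^{(i)},x^{(j)})$ and $k_j=\mathcal K(x^{(j)},p_\star)$.

We write the posterior density of $x$ as a constant times $e^{-nh(x)}$. For the Gaussian prior $\mathcal N(0,\Sigma_{\mathbf x})$ of [1], up to an additive constant,

$$2nh(x)=\ln|K+\Lambda|+z^T(K+\Lambda)^{-1}z+x^T\Sigma_{\mathbf x}^{-1}x+\sum_j n_j(x^{(j)}-\bar x^{(j)})^T\Sigma_v^{-1}(x^{(j)}-\bar x^{(j)}).\tag{3}$$

### B. Regularity Conditions

Let $\hat x$ minimize $h$, and put $H=\nabla^2h(\hat x)$. We assume the following for some constants $\epsilon,\xi>0$.

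- **R.1** $B_\epsilon\subset\mathcal X$, $h\in C^4(B_\epsilon)$, and the derivatives of $h$ of orders one to four are $O(1)$ on $B_\epsilon$.
- **R.2** $H$ is positive definite and $|H|\ge\xi$.
- **R.3** For each fixed $\delta\in(0,\epsilon)$, $\int_{\mathcal X\setminus B_\delta}e^{-n[h(x)-h(\hat x)]}dx=O(n^{-m/2-2})$.

These follow at once from conditions A.1–A.5 of [1] at the exact mode, which require six derivatives.

For the measurable function $g$ to be averaged, we use two conditions.

- **G.1** On some ball of fixed radius about $\hat x$, $g$ is $C^3$ and its derivatives of orders zero to three are $O(1)$.
- **G.2** $\sup_{\mathcal X}|g|=O(\sqrt n)$.

In the model of [1], these are not additional assumptions. Proposition 4 in Appendix A derives them for $\mu_\star$ and $\sigma_\star^2$ from R.1, R.2 and the almost sure bound $z=O(1)$.

## III. The Problem Statement

Let

$$\mathbb E(g)=\frac{\int_{\mathcal X}g\,e^{-nh}dx}{\int_{\mathcal X}e^{-nh}dx}.$$

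Given the data $\mathcal D$, the predictive statistics are

$$\mathbb E(y_\star|\mathcal D)=\mathbb E(\mu_\star),\qquad \operatorname{Var}(y_\star|\mathcal D)=\mathbb E(\sigma_\star^2+\mu_\star^2)-\mathbb E(\mu_\star)^2.\tag{4}$$

For small $t$, put $u_t=h-tg$ and take one Newton step from the mode,

$$x_t=\hat x-[\nabla^2u_t(\hat x)]^{-1}\nabla u_t(\hat x).$$

The fully exponential approximation of $\mathbb E(e^{ntg})$ is

$$L(t)=\frac{|H|^{1/2}}{|\nabla^2u_t|^{1/2}}\exp\left(nh(\hat x)-nu_t+\frac n2\nabla u_t^T[\nabla^2u_t]^{-1}\nabla u_t\right),\tag{5}$$

where $u_t$ and its derivatives are evaluated at $x_t$. The three-point estimator is

$$\hat{\mathbb E}(g)=\frac{L(\zeta/n)-L(-\zeta/n)}{2\zeta},\qquad \zeta=n^{-3/4}.\tag{6}$$

For $g=\mu_\star$, this is exactly estimator (27) of [1], whose functions $b$ and $p$ are $u_{\zeta/n}$ and $u_{-\zeta/n}$. The problem is to bound $\hat{\mathbb E}(g)-\mathbb E(g)$.

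## IV. Fully Exponential Laplace Approximations

### A. Predictive mean

The case $g=\mu_\star$ of the following result is [1, Theorem 5].

**Theorem 1:** Let the dimension $m$ be fixed, let $h$ satisfy R.1–R.3, and let $g$ satisfy G.1 and G.2. Then (6) is well defined for large $n$, and

$$\hat{\mathbb E}(g)=\mathbb E(g)+O(n^{-3/2}).$$

*Proof:* We may assume $\hat x=0$ and $h(0)=0$. By R.1 and R.2, $\nabla h(0)=0$, and both $H$ and $H^{-1}$ are $O(1)$. Fix $\delta<\epsilon$ so small that G.1 holds on $B_\delta$ and $h(x)\asymp\|x\|^2$ there. Integrating over $\|x\|<n^{-1/2}$ shows that $\int_{\mathcal X} e^{-nh}dx\ge cn^{-m/2}$ for some $c>0$. The substitution $x\mapsto x/\sqrt n$ and R.3 therefore give, respectively,

$$\mathbb E\big(\|x\|^3\mathbf 1_{B_\delta}\big)=O(n^{-3/2}),\qquad \mathbb E\big(\mathbf 1_{\mathcal X\setminus B_{\delta/2}}\big)=O(n^{-2}).\tag{7}$$

*Step 1: the vector field.* Define

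$$v=H^{-1}\nabla g(0),\qquad r=g-v^T\nabla h,\qquad S=\nabla^2r(0),\qquad V(x)=v+\tfrac12H^{-1}Sx.$$

Both $v$ and $S$ are $O(1)$. Since $r(0)=g(0)$ and $\nabla r(0)=0$, Taylor's theorem gives $r(x)=g(0)+\frac12x^TSx+O(\|x\|^3)$. Since $\nabla h(x)=Hx+O(\|x\|^2)$, this can be written as

$$g=g(0)+V^T\nabla h+O(\|x\|^3)\quad\text{on }B_\delta.\tag{8}$$

The divergence of $V$ is the constant $\kappa=\frac12\operatorname{tr}(H^{-1}S)$. We show that $\mathbb E(g)$ and $\hat{\mathbb E}(g)$ both lie within $O(n^{-3/2})$ of the bounded number

$$a=g(0)+\kappa/n.$$

*Step 2: the posterior mean.* Fix a smooth function $\chi$ that equals one on $B_{\delta/2}$ and has compact support in $B_\delta$. Set

$$\psi=\chi V^T\nabla h-\tfrac1n\operatorname{div}(\chi V),$$

extended by zero outside $B_\delta$. Then $\psi e^{-nh}=-\frac1n\operatorname{div}(\chi Ve^{-nh})$ integrates to zero, so $\mathbb E(\psi)=0$. Moreover, $\psi=O(1)$ everywhere, and (8) says that $g-a-\psi=O(\|x\|^3)$ on $B_{\delta/2}$. By (7),

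$$\mathbb E(g)-a=\mathbb E(g-a-\psi)=O\Big(n^{-3/2}+n^{-2}\sup_{\mathcal X}|g|\Big).\tag{9}$$

By G.2, this is $O(n^{-3/2})$.

*Step 3: the estimator.* For small $t$, uniformly in $n$,

$$x_t=t[H-t\nabla^2g(0)]^{-1}\nabla g(0)=tv+O(t^2).$$

Hence $u_t(x_t)=-tg(0)+O(t^2)$, $\nabla u_t(x_t)=O(t)$, and

$$\nabla^2u_t(x_t)=H+t\nabla^2(v^T\nabla h)(0)-t\nabla^2g(0)+O(t^2)=H-tS+O(t^2).\tag{10}$$

This matrix is positive definite with bounded inverse, and the logarithm of its determinant is $\ln|H|-2t\kappa+O(t^2)$. Substituting in (5) gives

$$\ln L(t)=t\kappa+ntg(0)+O(nt^2)=nta+O(nt^2).$$

Thus $L(\pm\zeta/n)=e^{\pm\zeta a}+O(\zeta^2/n)$, and

$$\hat{\mathbb E}(g)=\frac{\sinh(\zeta a)}{\zeta}+O(\zeta/n)=a+O(\zeta^2+\zeta/n)=a+O(n^{-3/2}).$$

Together with (9), this proves the theorem. ∎

*Remark 2:* The exponent in Theorem 1 is sharp, since $g\equiv1$ gives $\hat{\mathbb E}(g)=\zeta^{-1}\sinh\zeta\ge1+n^{-3/2}/6$. The same calculation with $g\equiv n^{1/4}$ shows that some condition on $g$ is necessary.

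### B. Simple Laplace approximations

Estimate (9) also yields the plug-in approximations of [1, Theorem 7].

**Theorem 3:** Let $m$ be fixed, let $h$ satisfy R.1–R.3, and let $\mu_\star$ and $\sigma_\star^2$ satisfy G.1 and G.2. Suppose that $\hat x_a$ is an asymptotic mode of order $O(n^{-1})$, that is, $\|\hat x_a-\hat x\|\to0$ and $\nabla h(\hat x_a)=O(n^{-1})$. Then

$$\mu_\star(\hat x_a)=\mathbb E(y_\star|\mathcal D)+O(n^{-1}),\qquad \sigma_\star^2(\hat x_a)=\operatorname{Var}(y_\star|\mathcal D)+O(n^{-1}).$$

*Proof:* Near $\hat x$ we have $\|\nabla h(x)\|\asymp\|x-\hat x\|$, so $\hat x_a-\hat x=O(n^{-1})$. The derivation of (9) did not use G.2. Hence $\mathbb E(g)=g(\hat x_a)+O(n^{-1})$ whenever G.1 holds and $\sup|g|=O(n)$. Apply this to $g=\mu_\star$ and $g=\sigma_\star^2+\mu_\star^2$, and use (4). ∎

## V. Comparison of the Error Analyses

The shortest complete route to Theorem 1 that we know from earlier work combines [3] with a proof of the posterior expansion, as in [6]. It has four stages.

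1. Expand $e^{-nh}$ about a Gaussian density and bound the remainder under the integral sign.
2. Integrate the resulting polynomials by Gaussian moment formulas.
3. Divide the expansions of the numerator and the denominator.
4. Expand the estimator and match its coefficient with the one just computed.

The methods of [7], [8] reorganize the first three stages to control the dependence on dimension, but they still reduce the problem to Gaussian integrals.

Step 2 replaces these three stages by the exact identity $\mathbb E(\psi)=0$ under the posterior itself. The normalizing constant needs only a crude lower bound, and the only remainder is the cubic one in (8). Matching coefficients is also unnecessary, because the matrix $S$ that defines $V$ is the same matrix that perturbs the Hessian in (10). In particular, the fourfold sum over third derivatives in [1, (15)] is never formed.

## VI. Conclusion

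We have proved the $O(n^{-3/2})$ error bound for the three-point estimator in fixed dimension, under R.1–R.3, G.1 and G.2, with one integration by parts. The same estimate gives the $O(n^{-1})$ bounds for the simple Laplace approximations. In the model of [1], Proposition 4 shows that, almost surely, the regularity conditions on $h$ alone suffice.

## Appendix

### A. Regularity of the Predictive Statistics

Any Laplace argument needs bounds on the averaged function that are uniform in $n$. They are not checked in [1], and they need checking because $K+\Lambda$ becomes nearly singular when two positions coincide. The verification below is independent of the proof of Theorem 1.

**Proposition 4:** Let $\mathcal K$ and $h$ be given by (1) and (3), with $q$ fixed and $z=O(1)$. If R.1 and R.2 hold, then $\mu_\star$ and $\sigma_\star^2$ satisfy G.1 and G.2.

*Proof:* We have $0\le\sigma_\star^2\le\sigma^2$. By the Cauchy–Schwarz inequality,

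$$\mu_\star^2\le k^T(K+\Lambda)^{-1}k\cdot z^T(K+\Lambda)^{-1}z\le\sigma^2z^T\Lambda^{-1}z=O(n).$$

This proves G.2. Each derivative of $\mathcal K$ is bounded, so G.1 follows by differentiating (2), provided that $K^{-1}=O(1)$ on a fixed ball about $\hat x$.

*Separated positions suffice.* We first prove a bound of a kind familiar in kernel interpolation [15]. For distinct points $p_1,\dots,p_q$,

$$\operatorname{Var}\big(y(p_1)\mid y(p_2),\dots,y(p_q)\big)\ge c\prod_{j\ge2}\min\big(1,\|p_j-p_1\|^2\big),\tag{11}$$

where $c>0$ does not depend on the points. Translate so that $p_1=0$, and put

$$f(p)=\mathcal K(p,0)\prod_{j\ge2}\left(1-\frac{p^Tp_j}{\|p_j\|^2}\right).$$

The derivative $\partial_{p'}^\alpha\mathcal K(p,0)$ is $\mathcal K(p,0)$ times a polynomial whose leading term is a nonzero multiple of $p^\alpha$. Hence $f$ is a linear combination of these derivatives of order less than $q$. Equivalently, $f(p)=\operatorname{Cov}(y(p),Y)$, where $Y$ is the same combination of mean-square derivatives of $y$ at $0$. The size of the coefficients gives $\operatorname{Var}Y=O\big(\prod_{j\ge2}\max(1,\|p_j\|^{-2})\big)$.

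Since $f(0)=\sigma^2$ and $f(p_j)=0$ for $j\ge2$, every residual $y(0)-\sum_{j\ge2}\beta_jy(p_j)$ has covariance $\sigma^2$ with $Y$. The Cauchy–Schwarz inequality now gives (11).

The diagonal entries of $K^{-1}$ are reciprocals of conditional variances of the form (11). It therefore suffices to show that the distances between the points $\hat x^{(j)}$ are bounded away from zero.

*The positions are separated.* Suppose not. After passing to a subsequence and relabeling, $\|\hat x^{(1)}-\hat x^{(2)}\|\to0$ and $n_1\le n_2$. Fix $\delta<\epsilon$ and $\lambda>0$ such that $\nabla^2h\succeq\lambda I$ on $B_\delta$.

For a small fixed $\rho>0$, we can successively choose $p_2,\dots,p_q$ at mutual distances at least $6\rho$, with $\|p_j-\hat x^{(j)}\|<\delta/(2q)$. For a unit vector $e\in\mathbb R^d$, the segment

$$x(s)=(p_2+se,\,p_2,\dots,p_q),\qquad 0\le s\le3\rho,$$

then lies in $B_\delta$. At positions $x(s)$, let $\tau(s)$ be the conditional variance of $z_1$ given $z_2,\dots,z_q$, and let $\Delta(s)$ be the observed $z_1$ minus its conditional mean. Then

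$$\tau(s)\asymp s^2+1/n_1,\qquad \Delta(s)=\Delta(0)+O(s),\qquad \Delta(0)=O(1).\tag{12}$$

The lower bound on $\tau$ comes from (11) and the noise in $z_1$, and the upper bound from $\tau\le\operatorname{Var}(z_1-z_2)$. The claims about $\Delta$ hold because the conditional mean is $\sum_{j\ge2}\beta_j\mathcal K(p_2+se,p_j)$, with coefficients that are independent of $s$ and are $O(1)$ by (11).

The law of $z_2,\dots,z_q$ does not depend on $s$. Factoring the Gaussian likelihood in (3) thus gives

$$2nh(x(s))=F(s)+Q(s),\qquad F=\ln\tau+\Delta^2/\tau,$$

where $Q$ is quadratic and $Q''=O(n_1)$. Take the second difference at $s=\rho,2\rho,3\rho$. On the left it is at least $2n\lambda\rho^2$, and on the right it is $O(n_1)$ by (12). Hence $n_1\asymp n$.

By R.1, $F'''=O(n)$. For $n^{-1/2}\le\eta\le n^{-1/3}$, the third difference and (12) therefore give

$$F(0)=3F(\eta)-3F(2\eta)+F(3\eta)+O(1)=2\ln\eta+O\big(1+\Delta(0)^2/\eta^2\big).\tag{13}$$

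On the other hand, (12) gives $F(0)\ge-\ln n+cn\Delta(0)^2-O(1)$ for some $c>0$. Comparing this with (13) at $\eta=n^{-1/3}$ yields $\Delta(0)^2=O(n^{-1}\ln n)$. Consequently, (13) gives $F(0)=2\ln\eta+O(1)$ for both $\eta=n^{-1/3}$ and $\eta=n^{-2/5}$, which is impossible. ∎
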